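# With Many Replicas, READ-ONE-WRITE-ALL Is Nearly Optimal Among Direct-Access Protocols in a Metric Network

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask how much communication can be saved by abandoning the READ-ONE-WRITE-ALL policy. Access costs form a metric, requests are independent and identically distributed, and a client pays separately for each node it accesses. The best fixed READ-ONE-WRITE-ALL placement is compared with all correct protocols of this kind, including adaptive and randomized ones. As the number $k$ of replicas in that placement grows, its cost is within a factor $17/16+O(k^{-1/2})$ of the cost of every protocol. In networks of bounded doubling dimension the factor tends to 1. If the clients share an update ratio $u\le 1/2$, the factor is at most $17/16+9u^{1/4}$ regardless of $k$, and it equals 1 at $u=1/2$. The policy is not always exactly optimal. We also answer a question of Cook, Pachl and Pressman by showing that, with hop distances, the optimal number of replicas can increase with the update ratio.

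**Key words:** Data replication – Quorum systems – Lower bounds – Randomized rounding

## 1 Introduction

A designer who replicates a data object must decide where the copies go and how they are kept consistent. Cook, Pachl and Pressman [4] fix the second decision: a read goes to one replica and a write goes to all of them. They then study the least cost of a placement, which they call *mincost*.

That quantity describes one policy, and there are many others. A writer may skip distant copies if the readers consult several. Copies may be created on demand, invalidated, or moved toward recent users. Each of these devices makes some operations cheaper, so it is not evident that *mincost* is close to the cost of sharing the object.

We show that it is close when many replicas are in use. We keep the assumption of [4] that the costs of individual accesses add up, and we take the costs to be a metric and the requests to be independent. In this setting, no protocol can save more than a fraction $1/17+o(1)$ of *mincost* as the optimal number of replicas grows. In paths, rings, square arrays and all other networks of bounded doubling dimension, the possible saving tends to zero. Both statements allow arbitrary read and write traffic at each node.

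The proof converts any protocol into a fixed replica set. Every node chooses a random writer, with distant writers favored, and holds a replica if that writer would have accessed it. The choices are coupled so that nearby nodes usually agree.

Sections 2 and 3 cover earlier work and the model. Section 4 reduces protocols to quorum systems and lists the questions to be answered. The random conversion is analyzed in Section 5. Section 6 applies it to arbitrary networks, and Section 7 adapts it to networks of bounded dimension. Section 8 treats a common update ratio. Section 9 settles the monotonicity question of [4].

## 2 Related work

Read and write quorums go back to the weighted voting scheme of Gifford [5]. Jiménez-Peris, Patiño-Martínez, Alonso and Kemme [8] compare several standard quorum constructions with the write-all-available policy, and find the latter preferable for a wide range of cluster applications. Other studies place a given quorum system in a network [6], or select quorums to minimize delay [11].

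The closest earlier model is the unicast push–pull problem of Chakinala et al. [3]. Each source pushes to a set of nodes, each sink pulls from a set, and the sets must intersect. When every sink is interested in every source, this is the quorum problem of Section 3.3, and for metric costs they give a constant-factor approximation algorithm. Our aim is to compare the optimum with one fixed policy, with a factor close or asymptotically equal to 1.

The intersection argument of Section 4 is standard. It underlies the match-making problem of Mullender and Vitányi [12]. Nataf and Moses [13] derive related communication requirements for fault-tolerant registers.

Wolfson and Milo [14] charge a write for a multicast tree. With tree costs, all writers can adopt the tree of one writer at the price of reaching that writer. Example 1 shows that this fails when accesses are charged separately.

The coupling we use is the known method of correlated sampling [9], in its form with exponential clocks [2]. An, Norouzi-Fard and Svensson [1] applied such clocks to facility location. Our contribution to the method is to run it on the writers, with distances as weights, and to analyze the result against read quorums.

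For metric costs, computing *mincost* is a case of uncapacitated facility location. It can therefore be approximated within 1.488 [10]; see [7] for more recent progress. Our bounds turn any such guarantee into a guarantee against all protocols.

## 3 Notation

### 3.1 The cost model

The network is a finite set $V$ with a metric $d$. Client $i\in V$ issues a fraction $\tau_i$ of the requests, and a fraction $u_i$ of its requests are writes. Put

$$u=\sum_{j}\tau_ju_j,\qquad \omega_j=\tau_ju_j/u,\qquad r_i=\tau_i(1-u_i).$$

We assume $0<u<1$. A node $j$ with $\omega_j>0$ is a *writer*. The average cost of sending a write to node $q$ is

$$f(q)=\sum_j\omega_j\,d(j,q).$$

For $R\subseteq V$ let $f(R)=\sum_{q\in R}f(q)$ and $d(i,R)=\min_{q\in R}d(i,q)$, with $d(i,\emptyset)=\infty$. The cost function of [4], taken per request, is

$$cost(R)=u\,f(R)+\sum_i r_i\,d(i,R),\tag{3.1}$$

and *mincost* is its minimum over nonempty sets $R$.

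Let $c$ be a node minimizing $f$, and let $\nu=f(c)$. Thus $u\nu$ is the cost of keeping the cheapest replica up to date. If an optimal set has $k$ replicas, then

$$mincost\ge k\,u\nu.\tag{3.2}$$

The triangle inequality gives

$$|f(i)-f(q)|\le d(i,q)\le f(i)+f(q),\qquad \sum_j\omega_jf(j)\le 2\nu.\tag{3.3}$$

We write $x^+$ for $\max(x,0)$.

### 3.2 Protocols

Every node has unlimited storage. In a *direct-access protocol*, or simply a *protocol*, client $i$ carries out an operation by a finite sequence of accesses. An access to node $q$ costs $d(i,q)$ and may inspect and change the whole state of $q$. Each step may depend on $i$, on the request, and on everything seen earlier in the operation. The memory of a client is kept at its own node, which it accesses for free. Random bits, private or shared, are part of the initial states.

Requests are drawn independently with the frequencies of Section 3.1, and are served one at a time. Each written value carries a serial number. The protocol must be correct: for all request sequences and all random bits, each read returns the latest value.

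The cost of a protocol is the lower limit, as $t\to\infty$, of the expected average cost of its first $t$ operations. Let *opt* be the infimum of this cost over all protocols. Clearly $opt\le mincost$.

Caching with invalidation, directories and migration all fit this definition. However, nodes do not forward messages or act on their own, and there are no clocks or failures.

### 3.3 Quorum systems

A *quorum system* consists of sets $Q_i,W_j\subseteq V$, for $i,j\in V$, such that every $Q_i$ meets every $W_j$. Its average write cost and its individual read costs are

$$A=\sum_j\omega_j\sum_{q\in W_j}d(j,q),\qquad B_i=\sum_{q\in Q_i}d(i,q).$$

The cost of the system is $uA+\sum_ir_iB_i$. We denote by $T_q$ the set of writers $j$ with $q\in W_j$, so that

$$A=\sum_{q\in V}\ \sum_{j\in T_q}\omega_j\,d(j,q).\tag{3.4}$$

## 4 The minimal cost over all protocols

**Lemma 1.** *The value opt is the least cost of a quorum system.*

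*Proof.* A quorum system yields a protocol of the same cost. All nodes start with the initial value. Client $j$ writes to each node of $W_j$, and client $i$ returns the value with the highest serial number in $Q_i$.

Conversely, take any protocol, and fix its random bits and the first $t-1$ requests. Let $Q_i$ be the set of nodes accessed if the next request is a read by $i$. Let $W_j$ be the set accessed if it is a write by $j$.

Suppose that $Q_i\cap W_j=\emptyset$. The write by $j$ then leaves every node of $Q_i$ unchanged. A read by $i$ immediately after it proceeds as if the write had not occurred, and returns the old value. This contradicts correctness, so the sets form a quorum system.

Request $t$ is independent of what we have fixed. Its conditional expected cost is therefore at least the cost of this quorum system. □

If $\nu=0$, then $c$ is the only writer, and the choice $R=W_c$ shows that $mincost=opt$. From now on we assume $\nu>0$. Every $W_j$ is still a replica set that serves all readers well, but it may be very expensive for the other writers.

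*Example 1.* Two nodes at distance 1 each issue half of the writes. Each has $m$ leaves attached by edges of length $1/m$. A writer writes to both central nodes and to its own leaves. A leaf reads from itself and its neighbor, and a central node reads from itself. Then $A=2$, whereas $f(W_j)\ge m/2$ for both writers $j$.

### 4.1 Motivating questions

1. Can *opt* be smaller than *mincost* when reads dominate?
2. How large can $mincost/opt$ be when many replicas are used?
3. Does the ratio tend to 1 in networks such as the paths and arrays of [4]?
4. For shortest-path distances, is the optimal number of replicas non-increasing in the update ratio?

The last question was left open in [4].

## 5 A lottery among the writers

For each writer $j$ let $\theta_j$ be an exponential random variable of rate $\omega_j$, independently of the others. Let $v$ be a nonnegative, nonzero vector indexed by the writers. The *winner for* $v$ is the writer maximizing $v_j/\theta_j$. Ties have probability zero and will be ignored. Since $\theta_j/v_j$ is exponential of rate $\omega_jv_j$,

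$$\Pr[\,j\text{ is the winner for }v\,]=\frac{\omega_jv_j}{\sum_l\omega_lv_l}.\tag{5.5}$$

The same variables $\theta_j$ are used for all vectors.

Fix a quorum system and two parameters $0\le\gamma\le1$ and $0\le s<\nu/2$. The parameter $s$ will be zero in every application except Theorem 4.

**THE LOTTERY**

1. For each node $q$, form the vector with entries $d(j,q)$ for $j\in T_q$ and $(d(j,q)-2s)^+$ for $j\notin T_q$. The node $q$ is *drawn* if the winner for this vector belongs to $T_q$. Let $y_q$ be the probability of that event.
2. If $q$ is not drawn and $y_q>1/2$, *restore* $q$ with probability $\gamma\,(1-\frac1{2y_q})$, using an independent coin.
3. Let $R_0$ be the set of nodes drawn or restored.

### 5.1 The cost of writes

**Lemma 2.** $\displaystyle E\,f(R_0)\le\frac{1+\gamma/8}{1-2s/\nu}\,A.$

*Proof.* By (5.5),

$$y_q\le\frac{\sum_{j\in T_q}\omega_jd(j,q)}{f(q)-2s}.$$

Since $f(q)\ge\nu$, equation (3.4) gives $\sum_qy_qf(q)\le A/(1-2s/\nu)$.

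A node with $y=y_q>1/2$ is restored with probability $\gamma(1-y)(2y-1)/(2y)$. This is at most $\gamma y/8$, because

$$y^2-4(1-y)(2y-1)=(3y-2)^2\ge0.\qquad\square$$

### 5.2 The cost of reads

**Lemma 3.** *If $B_i\le s$, then some node of $Q_i$ is drawn with probability 1.*

*Proof.* The vector with entries $(d(l,i)-s)^+$ is nonzero, since $f(i)>s$. Let $j$ be its winner, and choose $q\in Q_i\cap W_j$. As $d(i,q)\le s$, we have

$$d(j,q)\ge d(j,i)-s,\qquad (d(l,q)-2s)^+\le(d(l,i)-s)^+\quad\text{for all }l.$$

So for the vector of $q$, the writer $j\in T_q$ beats every writer outside $T_q$. □

In general $R_0$ may miss $Q_i$, and client $i$ then needs a reserve replica. The next lemma shows that the loss is small if few writers are closer to $i$ than the reserve is. For a reserve at distance $\phi$, define

$$g_i(\phi)=\frac1{f(i)}\sum_j\omega_j\,(\phi-d(j,i))^+.$$

**Lemma 4.** *For every client $i$ and every constant $\phi\ge0$,*

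$$E\min\{\phi,\ d(i,R_0)\}\le\Big(1+\frac{1-\gamma}{8}+g_i(\phi)\Big)B_i.$$

*Proof.* We may assume $\phi>B_i$. We may also assume that no $q\in Q_i$ has all writers in $T_q$, since such a node is always drawn.

Every $W_j$ meets $Q_i$, so the writers can be partitioned into sets $U_q\subseteq T_q$ with $q\in Q_i$. Put $D_j=d(j,i)$, and let $\mathcal E_q$ be the event that the winner for $D$ lies in $U_q$. Exactly one of these events occurs. We bound the contribution of each to the expectation.

Fix $q\in Q_i$, and write

$$U=U_q,\qquad a=d(i,q)<\phi,\qquad x=\sum_{j\in U}\omega_j<1.$$

Consider the vector with entries $(D_j-a)^+$ on $U$ and $D_j+a$ outside $U$. It is nonzero, because $x<1$ and $f(i)>0$. Let $\mathcal E'$ be the event that its winner lies in $U$.

Raising entries on $U$ and lowering entries outside $U$ keeps the winner in $U$. Hence $\mathcal E'\subseteq\mathcal E_q$. By the triangle inequality, $\mathcal E'$ also implies that $q$ is drawn.

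Define

$$X=\sum_{j\in U}\omega_jD_j,\qquad X'=\sum_{j\notin U}\omega_jD_j,$$

$$Y=\sum_{j\in U}\omega_j(D_j-a)^+,\qquad Y'=X'+(1-x)a.$$

Note that $X+X'=f(i)$. By (5.5), the probabilities of $\mathcal E_q$ and $\mathcal E'$ are

$$p=\frac{X}{X+X'},\qquad p'=\frac{Y}{Y+Y'},$$

and we have shown that $p'\le\min(p,y_q)$.

If $q$ is not drawn, it stays outside $R_0$ with probability

$$\beta=(1-\gamma)+\frac{\gamma}{\max(1,2y_q)}.$$

The contribution of $\mathcal E_q$ is therefore at most

$$pa+\beta\,(p-p')(\phi-a).\tag{5.6}$$

We claim that

$$(p-p')(\phi-a)\le a\,\big(2p'(1-p)+g_i(\phi)\big).\tag{5.7}$$

Since $X\le Y+xa$,

$$(p-p')\,f(i)\,(Y+Y')=XY'-YX'\le a\,\big((1-x)Y+xY'\big).$$

Let $G=f(i)g_i(\phi)$. Every writer satisfies $\phi\le D_j+(\phi-D_j)^+$. Summing with weights $\omega_j$ over $U$ and over its complement gives

$$x(\phi-a)\le Y+G,\qquad (1-x)\phi\le X'+G.$$

Consequently

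$$\begin{aligned}
(\phi-a)\big((1-x)Y+xY'\big)&\le Y\big((1-x)(\phi-a)+Y'\big)+GY'\\
&=Y\big((1-x)\phi+X'\big)+GY'\\
&\le 2YX'+G\,(Y+Y').
\end{aligned}$$

Multiplying by $a$ and dividing by $f(i)(Y+Y')$ proves (5.7).

From $p'\le\min(p,y_q)$ we get $2\beta p'\le2(1-\gamma)p+\gamma$. Thus (5.6) is at most $a$ times

$$p+(1-p)\big(2(1-\gamma)p+\gamma\big)+g_i(\phi)=\gamma+(1-\gamma)(3p-2p^2)+g_i(\phi).$$

Finally, $3p-2p^2\le9/8$, and the distances $a=d(i,q)$ sum to $B_i$ over $q\in Q_i$. □

## 6 Bounds for arbitrary networks

A few replicas at randomly chosen writers provide a reserve for all clients at once.

**Theorem 1.** *For every quorum system, every integer $M\ge1$ and every $\gamma\in[0,1]$, there is a random nonempty set $R$ such that*

$$E\,f(R)\le\Big(1+\frac\gamma8\Big)A+2M\nu$$

*and, for every client $i$,*

$$E\,d(i,R)\le\Big(1+\frac{1-\gamma}8+\frac1M\Big)B_i.$$

*In particular,*

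$$mincost\le\Big(\frac{17}{16}+\frac1M\Big)opt+2M\,u\nu.\tag{6.8}$$

*Proof.* Run the lottery with $s=0$. Independently, draw $M$ writers with replacement according to $\omega$. Let $S$ be the set of these writers, and put $R=R_0\cup S$. The first inequality follows from Lemma 2 and (3.3).

For the second, condition on $S$ and apply Lemma 4 with $\phi=d(i,S)$. Let $H(z)$ be the total $\omega$-weight of the writers within distance $z$ of $i$. Then $\Pr[\phi>z]=(1-H(z))^M$. Since $MH(1-H)^{M-1}\le1$,

$$f(i)\,E\,g_i(\phi)=\int_0^\infty H(z)\,(1-H(z))^M\,dz\le\frac1M\int_0^\infty(1-H(z))\,dz=\frac{f(i)}M.$$

To obtain (6.8), take a quorum system of cost *opt*, set $\gamma=1/2$, and use $mincost\le E\,cost(R)$. □

**Corollary 1.** *If an optimal replica set has $k$ elements, then*

$$\frac{mincost}{opt}\le\frac{17}{16}+O(k^{-1/2})\qquad\text{as }k\to\infty,$$

*uniformly over all metric networks and all traffic patterns.*

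*Proof.* By (3.2), the last term of (6.8) is at most $(2M/k)\,mincost$. Take $M=\lceil\sqrt k\,\rceil$. □

*Remark.* Some additive term is needed in (6.8). Take two equally active clients at distance 1 with a common update ratio $u>1/2$. Then $mincost=1/2$, while writing locally and reading from both nodes costs only $1-u$.

## 7 Networks of bounded dimension

A network has *doubling dimension* at most $\Delta$ if every ball can be covered by $2^\Delta$ balls of half the radius. In such a network a bounded number of reserve replicas can cover the central region finely. Far from the center most writers are almost equally distant, so all remote nodes can follow the same writer.

For a vector indexed by the writers, put $\|v\|=\sum_j\omega_j|v_j|$. We need the usual bound for correlated sampling.

**Lemma 5.** *If $v,v'$ are nonnegative and $\|v\|=\|v'\|=1$, their winners differ with probability at most $\|v-v'\|$.*

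*Proof.* Let $\underline v$ and $\overline v$ be the entrywise minimum and maximum. Writer $j$ wins for both vectors if $\underline v_j/\theta_j>\overline v_l/\theta_l$ for all $l\ne j$. This has probability at least $\omega_j\underline v_j/\|\overline v\|$. As $\|\overline v\|\ge1$, the winners differ with probability at most

$$1-\|\underline v\|/\|\overline v\|\le\|\overline v\|-\|\underline v\|=\|v-v'\|.\qquad\square$$

**Theorem 2.** *If the network has doubling dimension at most $\Delta$ and $0<\varepsilon\le1/5$, then*

$$mincost\le(1+3\varepsilon)\,opt+5\cdot10^{\Delta}\,\varepsilon^{-3\Delta-2}\,u\nu.$$

*Proof.* Fix a quorum system of cost *opt*. Let $K$ be the set of writers $j$ with $f(j)\le2\nu/\varepsilon$. By (3.3) and Markov's inequality, its weight $\omega(K)$ is at least $1-\varepsilon$. Put $L=2\nu/\varepsilon^2$ and

$$\chi(z)=\min\{1,\ (f(z)/L-1)^+\}.$$

Give each node $z$ the vector

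$$v^z_j=(1-\chi(z))\,\frac{d(j,z)}{f(z)}+\chi(z)\,\frac{\mathbf 1_K(j)}{\omega(K)},$$

which has norm 1. Let $R_1$ consist of the nodes $q$ for which the winner for $v^q$ lies in $T_q$.

Call a node $z$ *central* if $f(z)<2L$. All other nodes have the same vector. By (3.3), the central nodes lie within distance $5\nu/\varepsilon^2$ of $c$. They can thus be covered by at most $(10/\varepsilon^3)^\Delta$ balls of radius $\varepsilon\nu$, each containing a central node. Let $S$ be the set of centers of these balls, and put $R=R_1\cup S$.

We first bound the write cost. Each $z\in S$ has $f(z)\le2L+\varepsilon\nu\le5\nu/\varepsilon^2$, so

$$f(S)\le5\cdot10^\Delta\varepsilon^{-3\Delta-2}\,\nu.$$

If $\chi(q)>0$ and $j\in K$, then $d(j,q)\ge f(q)-f(j)\ge(1-\varepsilon)f(q)$. It follows that $f(q)\,v^q_j\le d(j,q)/(1-\varepsilon)^2$ for all $q$ and $j$. By (3.4) and (5.5),

$$E\,f(R_1)\le A/(1-\varepsilon)^2\le(1+3\varepsilon)A.$$

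We next bound the read cost. For nodes $i,q$ at distance $a$, (3.3) gives

$$\Big\|\frac{d(\cdot,i)}{f(i)}-\frac{d(\cdot,q)}{f(q)}\Big\|\le\frac{2a}{f(i)},\qquad|\chi(i)-\chi(q)|\le\frac aL.$$

Hence

$$\|v^i-v^q\|\le\frac{2a}\nu+\frac{2a}L\le\frac{3a}\nu.\tag{7.9}$$

Let $j$ be the winner for $v^i$, and choose $q\in Q_i\cap W_j$. If $j$ also wins for $v^q$, then $q\in R_1$ and $d(i,R)\le B_i$. Otherwise $v^i\ne v^q$, so $i$ or $q$ is central, and $d(i,S)\le B_i+\varepsilon\nu$.

By Lemma 5, (7.9) and a union bound over $Q_i$, the second case has probability at most $3B_i/\nu$. Therefore $E\,d(i,R)\le(1+3\varepsilon)B_i$. Substituting these bounds into (3.1) proves the theorem. □

**Corollary 2.** *Fix $\Delta$. If the network has doubling dimension at most $\Delta$ and an optimal replica set has $k$ elements, then*

$$\frac{mincost}{opt}\le1+O\big(k^{-1/(3\Delta+3)}\big)\qquad\text{as }k\to\infty.$$

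*Proof.* Take $\varepsilon=k^{-1/(3\Delta+3)}$ and use (3.2). □

The corollary covers paths and rings with arbitrary edge lengths, and square arrays with the hop distance.

## 8 A common update ratio

In this section $u_i=u\le1/2$ for all $i$. This includes the uniform clients of [4], for which the $\tau_i$ are equal as well. We now have $\omega=\tau$. A quorum system costs $uA+(1-u)B$, where $B=\sum_i\tau_iB_i$, and the single replica $\{c\}$ costs $\nu$.

### 8.1 Equally many reads and writes

**Theorem 3.** *For a common update ratio $u\le1/2$,*

$$opt\ge2u\nu\ge2u\cdot mincost.$$

*In particular, when $u=1/2$ no protocol is cheaper than a single replica at $c$.*

*Proof.* It suffices to prove $A+B\ge2\nu$ for every quorum system. Choose $h(i,j)\in Q_i\cap W_j$ for all $i,j$, and put

$$A^*=\sum_{i,j}\tau_i\tau_j\,d(j,h(i,j)),\qquad B^*=\sum_{i,j}\tau_i\tau_j\,d(i,h(i,j)).$$

Fix $i$. For $q\in Q_i$ let $a_q=d(i,q)$, and let $x_q$ be the total traffic of the clients $j$ with $h(i,j)=q$. We claim that some node $z$ satisfies

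$$\sum_{q\in Q_i}x_q\,d(q,z)\le\sum_{q\in Q_i}(1-x_q)\,a_q.$$

If all $x_q\le1/2$, take $z=i$. Otherwise take the node $z\in Q_i$ with $x_z>1/2$. The left side is then at most $(1-x_z)a_z+\sum_{q\ne z}x_qa_q$, and $x_q\le1-x_q$ for $q\neq z$. This proves the claim.

By the triangle inequality,

$$\nu\le f(z)\le\sum_j\tau_j\,d(j,h(i,j))+B_i-\sum_{q\in Q_i}x_qa_q.$$

Averaging over $i$ gives $\nu\le A^*+B-B^*$. Exchanging readers and writers gives $\nu\le B^*+A-A^*$. The sum of the two inequalities is $2\nu\le A+B$. □

### 8.2 Few writes

For small $u$ the additive term of Theorem 1 can be removed, even if the optimal set has few replicas.

**Theorem 4.** *For a common update ratio $u\le1/2$,*

$$mincost\le\Big(\frac{17}{16}+9u^{1/4}\Big)opt.$$

*Proof.* Fix a quorum system of cost *opt*, and put $\eta=u^{1/4}$. There are three cases.

CASE I: $\eta>1/4$

Theorem 1 with $\gamma=M=1$ gives $mincost\le2\,opt+2u\nu$. By Theorem 3 this is at most $3\,opt$, which is enough.

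CASE II: $\eta\le1/4$ and $B\ge\eta^2\nu$

Use (6.8) with $M=\lceil1/\eta\rceil\le2/\eta$. Then $1/M\le\eta$ and $2Mu\nu\le4\eta B\le8\eta\cdot opt$.

CASE III: $\eta\le1/4$ and $B<\eta^2\nu$

Run the lottery with $\gamma=1/2$ and $s=\eta\nu$. The set $J=\{j:B_j\le s\}$ carries at least a fraction $1-\eta$ of the traffic. By Lemma 3, with probability 1 the set $R_0$ is nonempty and every client $i$ satisfies

$$d(i,R_0)\le\phi_i,\qquad\text{where }\phi_i=\min_{j\in J}\,\big(d(i,j)+B_j\big).$$

Averaging over $J$ gives $\phi_i\le(f(i)+B)/(1-\eta)$. Treating the writers inside and outside $J$ separately, we obtain

$$g_i(\phi_i)\le\frac{B+\eta\phi_i}{f(i)}\le\eta^2+\eta\,\frac{1+\eta^2}{1-\eta}\le2\eta.$$

Lemmas 4 and 2 now give

$$E\,d(i,R_0)\le\Big(\frac{17}{16}+2\eta\Big)B_i,\qquad E\,f(R_0)\le\frac{17/16}{1-2\eta}\,A\le\Big(\frac{17}{16}+5\eta\Big)A.\qquad\square$$

### 8.3 A network in which quorums are cheaper

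*Example 2.* Fix $0<u<1/6$ and put $\rho=3u/4$. The network has three nodes $c,q,q'$ and three large sets of nodes $T,T',P$. The clients are uniform. As the network grows, the three sets contain fractions tending to $(1-\rho)/2$, $(1-\rho)/2$ and $\rho$ of the nodes.

Edges of length 2 join $c$ to each node of $T\cup T'$, join $q$ to each node of $T$, and join $q'$ to each node of $T'$. Edges of length 1 join each node of $P$ to $q$ and $q'$. Distances are along shortest paths, and all values below are limits.

| node | $c$ | $q$ or $q'$ | in $P$ | in $T\cup T'$ |
|---|---|---|---|---|
| $f$ | $2+3\rho$ | $3-2\rho$ | $3-\rho$ | $4-\rho$ |

A single replica costs at least $2+3\rho=2+9u/4$. By (3.2) an optimal set has at most $1/u$ replicas, so a negligible fraction of the clients hold one. An optimal set of two or more replicas would thus cost at least

$$u(5+\rho)+(1-u)(2-\rho)\ge2+9u/4.$$

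Now let the clients in $T'$ write to $\{c,q'\}$ and all others to $\{c,q\}$. Let the clients in $P$ read from $\{q,q'\}$ and all others from $\{c\}$. This is a quorum system, and its cost is

$$u(4+2\rho)+2(1-u)=2+2u+\tfrac32u^2<2+9u/4.$$

So $opt<mincost$ in all sufficiently large networks of this family.

## 9 The number of replicas is not monotone

Our bounds improve both as $k$ grows and as $u$ falls. These two conditions need not go together. A counterexample for monotonicity with an arbitrary cost matrix appears in [4]. We give one for the hop distance.

**Theorem 5.** *For every $m\ge2$ there is a graph, with hop distances and uniform clients, and there are update ratios $u<u'$, such that the unique optimal set has 2 replicas at $u$ and $m+1$ replicas at $u'$.*

*Proof.* Join a node $c$ to nodes $b_1,\dots,b_m$. Join each $b_l$ to three *terminals* of its own by separate paths of length $2m$. Join a further node $z$ to all $3m$ terminals by separate paths of length $2m-1$. Finally, attach $N$ leaves to each terminal and $N^2$ leaves to $c$, where $N$ is large. Each terminal is at distance $D=2m+1$ from $c$, and $d(c,z)=4m$.

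Let $u/(1-u)=t/N$, where $1<t<3/2$ is fixed. Up to a positive factor, the cost of $R$ is

$$\frac tN\sum_{q\in R}\sum_id(i,q)+\sum_id(i,R).$$

Replacing a leaf of $R$ by its neighbor lowers the first term by more than 1 and raises the second by at most 1. So an optimal set contains no leaf. It contains $c$, since otherwise it costs at least $2N^2$, while $\{c\}$ costs $N^2+O(N)$.

A set that contains $c$ and no leaf is cheaper than $\{c\}$ by $N\Gamma(R)+O(1)$, where

$$\Gamma(R)=\sum_{\text{terminals }x}\big(D-d(x,R)\big)-t\sum_{q\in R\setminus\{c\}}\big(d(c,q)+1\big).$$

The number of such sets does not depend on $N$. Hence a unique maximizer of $\Gamma$ is the unique optimal set for large $N$.

Suppose that a node $q\ne c$ is at distance less than $D$ from at most one terminal. It adds at most $d(c,q)$ to the first sum, so it does not occur in a maximizer. The remaining candidates are the $b_l$, the node $z$, and the neighbors of $z$. There are three possibilities for a maximizer.

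- It contains $z$. No further candidate pays for itself, and $\Gamma=6m-(4m+1)t$.
- It contains a neighbor of $z$ but not $z$. Again no further candidate pays for itself, and $\Gamma=3m+2-4mt$.
- It contains neither. Each $b_l$ contributes $3-2t>0$, so all are used, and $\Gamma=m(3-2t)$.

The second value is smaller than the third. The first and third are equal at $t_0=3m/(2m+1)$, which lies strictly between 1 and $3/2$. The unique maximizer is $\{c,z\}$ for $t<t_0$, and $\{c,b_1,\dots,b_m\}$ for $t>t_0$. □

## 10 Conclusions

Example 2 answers question 1: quorums can be cheaper than every READ-ONE-WRITE-ALL placement, even when reads dominate. For question 2, the ratio is at most $17/16+o(1)$ when the optimal number of replicas is large (Corollary 1), or when a common update ratio is small (Theorem 4). Corollary 2 answers question 3 affirmatively for all networks of bounded doubling dimension. There, *mincost* is asymptotically the least cost of any direct-access protocol under independent requests. Theorem 5 answers question 4 negatively.

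We have not shown that $17/16$ is best possible. The saving in Example 2 is smaller than the cost $u\nu$ of one replica, and it remains open whether the constant in Corollary 1 can be replaced by 1 in every metric network.
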